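\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\Pn}{\mathcal{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}

\title[Tensorization along Gaussian-like copulas]{On the tensorization of isoperimetric and logarithmic Sobolev inequalities along Gaussian-like copulas}
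\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We extend the dimension-free tensorization of functional inequalities from product measures to a class of dependent ones. Consider the copula of a measure whose potential has a bounded Hessian and which satisfies a logarithmic Sobolev inequality. We prove that distributions with this copula inherit from their marginals the Poincar\'e inequality and the isoperimetric inequalities between the exponential and the Gaussian ones. If the potential is also convex, they inherit the logarithmic Sobolev and Lata\l a--Oleszkiewicz inequalities as well. The loss is polynomial in a condition number of the copula, and the marginal densities need not be smooth or log-concave. Without convexity the logarithmic Sobolev statement fails in dimension two. For Gaussian copulas, the loss in the isoperimetric inequalities has the order of the square root of the largest eigenvalue of the correlation matrix.
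\end{abstract}

\maketitle

\section{Introduction}

Tensorization is a basic source of functional inequalities in high dimension. The Poincar\'e and logarithmic Sobolev constants of a product measure are those of its worst factor, and the same holds for the intermediate inequalities of Lata\l a and Oleszkiewicz \cite{LO}. The isoperimetric counterparts are harder. They are due to Bobkov and Houdr\'e \cite{BH} for Cheeger's inequality, and to Barthe, Cattiaux and Roberto \cite{BCR06,BCR07} between the exponential and the Gaussian regimes.

In statistics and in Global Sensitivity Analysis (GSA), a multivariate distribution $\mu$ is usually specified by its marginals $\mu_1,\dots,\mu_n$ and a copula. Tensorization is then a property of the independence copula, and one may ask which other copulas share it. The starting point of this paper is the work of Heredia \cite{Her}, who transports weighted Poincar\'e inequalities between measures with a common copula. For the Gaussian copula with correlation matrix $\Sigma$, he deduces the bound $C_P(\mu)\le\lambda_{\max}(\Sigma)/c$ on the Poincar\'e constant when the potentials of the marginals have second derivative at least $c>0$ \cite[Proposition 5.2]{Her}. The argument requires a Lipschitz transport map. It therefore excludes exponential, logistic or Gumbel marginals, as well as densities with a zero inside their support.

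The usual criteria for dependent variables do not fill this gap. Those of Otto and Reznikoff \cite{OR} and Marton \cite{Mar}, like the entropy factorization of Ascolani, Lavenant and Zanella \cite{ALZ}, reduce the problem to the conditional laws of $\mu$. For a Gaussian copula with exponential marginals, these laws can have unbounded variances. What is known for general coordinatewise transformations is a bounded differences inequality, with a constant depending on a condition number: see Barber and Kolar \cite{BK} and Zou and Vershynin \cite{ZV} for Gaussian vectors, and Roth \cite{Roth} for strongly log-concave and log-smooth ones.

Our purpose is to show that the dimension-free theory of product measures extends to a large class of copulas. We call a copula $\kappa$-regular if it is the copula of a smooth density $e^{-V}$ with $-\Id\le\Hess V\le\Id$ and logarithmic Sobolev constant at most $\kappa$. Let $\mu$ have such a copula, and let each marginal have an almost everywhere positive density on an interval. Denoting by $h$ the Cheeger constant and by $K$ a universal constant, we prove
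\[
h(\mu)\ge\frac{\min_i h(\mu_i)}{K\kappa^2},\qquad C_P(\mu)\le K\kappa^2\max_iC_P(\mu_i).
\]
If $V$ is convex, the logarithmic Sobolev constants also satisfy
\[
C_{LS}(\mu)\le K\kappa^4\max_iC_{LS}(\mu_i).
\]
Since a measure passes each of these inequalities to its marginals, the bounds determine the constants of $\mu$ up to a factor depending only on $\kappa$.

The paper is organized as follows. In Section \ref{sec:prelim} we introduce one family of constants which encodes all the inequalities under study. Section \ref{sec:main} contains the main result, Theorem \ref{thm:main}, which covers the bounds above and the intermediate inequalities, in both their isoperimetric and their $L^2$ forms. Its most delicate ingredient is a logarithmic Sobolev inequality with weights that are controlled only on average. Example \ref{ex:spiral} shows that the convexity of $V$ cannot be dropped there, although isoperimetry does not need it.

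Section \ref{sec:gauss} deals with Gaussian copulas. Theorem \ref{thm:gauss} removes the smallest eigenvalue of $\Sigma$ from the isoperimetric inequalities and gives the optimal order in the largest one. We do not know whether the smallest eigenvalue can also be removed from the logarithmic Sobolev inequality. Finally, Section \ref{sec:gsa} gives a consequence for Sobol indices, and the Appendix collects the one-dimensional estimates.

\section{Preliminaries}\label{sec:prelim}

Let $\Pn_n$ be the set of probability measures on $\R^n$ with a density which is positive almost everywhere on a product $\Omega$ of open intervals, bounded or not, and vanishes elsewhere. We often identify a measure with its density. Test functions are bounded and locally Lipschitz on $\Omega$. The Euclidean norm is denoted by $|\cdot|$. The letter $K$ stands for a universal constant that may change from line to line, and $a\lesssim b$ means $a\le Kb$.

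For $\mu\in\Pn_n$, let $C_P(\mu)$ and $C_{LS}(\mu)$ be the best constants in
\[
\Var_\mu(f)\le C_P(\mu)\int|\nabla f|^2d\mu,\qquad \Ent_\mu(f^2)\le 2C_{LS}(\mu)\int|\nabla f|^2d\mu .
\]
Let $\mathcal I_\mu(p)$ be the infimum of the boundary measures of the sets of measure $p$, and let $h(\mu)=\inf_{0<p<1/2}\mathcal I_\mu(p)/p$.

\begin{Def}
For $q\in\{1,2\}$ and $k\in[1,\infty]$, let $C_q(\mu,k)$ be the best constant $C$ in
\begin{equation}\label{eq:Cq}
\min\Big(k,\log_2\frac1{\mu(f\ne0)}\Big)\,\|f\|_{L^q(\mu)}^2\le C\,\big\||\nabla f|\big\|_{L^q(\mu)}^2,
\end{equation}
where $f$ ranges over the test functions with $0<\mu(f\neq0)\le1/2$.
\end{Def}

This constant is non-decreasing in $k$, and $C_q(\mu_i,k)\le C_q(\mu,k)$ for every marginal $\mu_i$. Its relations with the classical constants are standard.

\begin{enumerate}
\item By the coarea formula, $C_1(\mu,k)$ is the best constant $C$ in
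\[
\mathcal I_\mu(p)\ge p\sqrt{\min(k,\log_2(1/p))/C},\qquad 0<p<1/2 .
\]
Thus $C_1(\mu,1)=h(\mu)^{-2}$, and $k=\infty$ corresponds to Gaussian isoperimetry.
\item Splitting a function at its median and using the Cauchy--Schwarz inequality, one gets $C_P(\mu)\le C_2(\mu,1)\le2C_P(\mu)$.
\item Call $\Theta\colon[1,\infty)\to(0,\infty)$ a \emph{rate} if $\Theta$ is non-decreasing and $\Theta(x)/x$ is non-increasing. Then $\sup_{k<\infty}\Theta(k)C_2(\mu,k)/k$ is comparable, up to universal factors, to the best constant $C_\Theta(\mu)$ in
\begin{equation}\label{eq:beckner}
\sup_{1<p<2}\Theta\Big(\frac1{2-p}\Big)\Big(\|f\|_{L^2(\mu)}^2-\|f\|_{L^p(\mu)}^2\Big)\le C_\Theta(\mu)\int|\nabla f|^2d\mu .
\end{equation}
The rates $x^r$, $0\le r\le1$, give the inequalities of \cite{LO}. In particular, taking $r=1$, the constant $C_2(\mu,\infty)$ is comparable to $C_{LS}(\mu)$.
\end{enumerate}

Let us justify the last item. The supremum over $k$ is the best constant in \eqref{eq:Cq} when the minimum is replaced by $\Theta(\log_2(1/\mu(f\ne0)))$. By \cite[Theorem 7]{BCR07}, $C_\Theta(\mu)$ is comparable to the best constant in
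\[
\mu(A)\,\Theta\big(\log_2(1/\mu(A))\big)\le C\int|\nabla f|^2d\mu,\qquad f\ge\one_A,\quad \mu(f\ne0)\le1/2 .
\]
This implies the modified form of \eqref{eq:Cq} by Maz'ya's inequality \cite[Theorem 5]{BCR07}. For the converse, apply the modified form to $f$ if $\mu(f>1/2)\ge\mu(A)^{1/2}$, and to $(f-1/2)_+$ otherwise.

Suppose now that $\mu\in\Pn_n$ has the same copula as a positive density $\nu=e^{-V}$ on $\R^n$. Then $\mu$ is the image of $\nu$ under the Nataf transformation $T(z)=(T_1(z_1),\dots,T_n(z_n))$, where $T_i$ is the increasing map sending $\nu_i$ to $\mu_i$. Both $T_i$ and its inverse are locally absolutely continuous. Given positive functions $g=(g_1,\dots,g_n)$ on $\R$, write
\[
|\nabla F|_g^2=\sum_{i=1}^n\frac{(\partial_iF)^2}{g_i(z_i)},\qquad \En_g(F)=\int|\nabla F|_g^2\,d\nu .
\]
If $f$ is a test function, then $F=f\circ T$ belongs to $W^{1,1}_{\rm loc}$, and almost everywhere
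\begin{equation}\label{eq:nataf}
|\nabla f|\circ T=|\nabla F|_g,\qquad\text{where } g_i=(T_i')^2 .
\end{equation}

All our reference measures $\nu$ satisfy the following condition, in which $\psi_i=-\log\nu_i$:
\begin{equation}\label{eq:R}
V\text{ is }C^\infty,\qquad \Hess V\ge-\beta\,\Id\ \text{ with }\beta\in[0,1],\qquad \psi_i(s)-s^2/2\text{ is concave for all }i.
\end{equation}
The last property holds as soon as $\partial_{ii}V\le1$, because integrals of log-convex functions are log-convex. We set
\[
\omega_i(s)=\big(1+2\psi_i(s)-2\inf\psi_i\big)^{1/2},\qquad [g]_i(s)=\omega_i(s)\int_{|u-s|\le1/\omega_i(s)}g(u)\,du .
\]
By Lemma \ref{lem:omega}, the function $\omega_i\ge1$ is $1$-Lipschitz, and $\nu_i$ is nearly constant at the scale $1/\omega_i$. The quantity $[g]_i$ is a local average of $g$ at that scale. For a standard normal marginal, $\omega_i(s)^2=1+s^2$.

We shall use three known facts. The first is the entropy inequality
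\begin{equation}\label{eq:entropy}
\int\varphi F^2d\nu\le\Ent_\nu(F^2)+\log\Big(\int e^\varphi d\nu\Big)\int F^2d\nu .
\end{equation}
The second follows from Gaussian isoperimetry and Caffarelli's contraction theorem \cite{Caf}; see also \cite{BL}. If $P$ is positive definite and a probability density $\rho$ is the product of $e^{-\langle Pz,z\rangle/2}$ and a log-concave function, then
\begin{equation}\label{eq:L1}
\int\Big|F-\int F\,d\rho\Big|\,d\rho\lesssim\int\langle P^{-1}\nabla F,\nabla F\rangle^{1/2}d\rho .
\end{equation}
The third expresses the displacement convexity of the entropy; see \cite{Cor} and \cite[(10.1.7) and Theorem 10.4.6]{AGS}. If $\rho$ and $\tilde\rho$ have finite second moments, $\rho$ has finite Fisher information and $S$ is the Brenier map from $\rho$ to $\tilde\rho$, then
\begin{equation}\label{eq:tangent}
\int\rho\log\rho-\int\tilde\rho\log\tilde\rho\le\int\langle\nabla\log\rho(y),y-S(y)\rangle\,d\rho(y).
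\end{equation}

\section{Main results: tensorization along regular copulas}\label{sec:main}

\begin{Def}
Let $\kappa\ge1$. A copula is \emph{$\kappa$-regular} if it is the copula of a probability density $\nu=e^{-V}$ on $\R^n$ such that $V$ is $C^\infty$, $-\Id\le\Hess V\le\Id$ and $C_{LS}(\nu)\le\kappa$. It is \emph{convex $\kappa$-regular} if, in addition, $V$ can be chosen convex.
\end{Def}

Dilations do not change the copula, so only the product of $C_{LS}(\nu)$ and the bound on the Hessian matters. Here are some examples.
\begin{enumerate}
\item The Gaussian copula with positive definite correlation matrix $\Sigma$ is convex $\kappa$-regular, with $\kappa=\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$.
\item More generally, if $V$ is smooth and $c_1\Id\le\Hess V\le c_2\Id$ with $c_1>0$, then the copula of $e^{-V}$ is convex $(c_2/c_1)$-regular, by the Bakry--\'Emery criterion.
\item The copula of a mixture of the measures $\mathcal N(x,\Id)$ with $|x|\le R$ is $\kappa$-regular for some $\kappa$ depending only on $R$. Indeed $(1-R^2)\Id\le\Hess V\le\Id$, and the logarithmic Sobolev constant is bounded in \cite{CCNW}.
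\end{enumerate}

\begin{theorem}\label{thm:main}
Let $\mu\in\Pn_n$ have a $\kappa$-regular copula, and let $k\in[1,\infty]$.
\begin{enumerate}
\item[(a)] We have $C_1(\mu,k)\le K\kappa^4\max_iC_1(\mu_i,k)$.
\item[(b)] We have $C_P(\mu)\le K\kappa^2\max_iC_P(\mu_i)$.
\item[(c)] If the copula is convex $\kappa$-regular, then $C_2(\mu,k)\le K\kappa^4\max_iC_2(\mu_i,k)$. In particular $C_{LS}(\mu)\le K\kappa^4\max_iC_{LS}(\mu_i)$.
\end{enumerate}
\end{theorem}

Let us explain the strategy. By Lemma \ref{lem:nataf}, the condition $C_q(\mu_i,k)\le1$ forces the bound $(T_i')^2\lesssim1+\omega_i^2/k$, pointwise if $q=1$ and on average if $q=2$. In view of \eqref{eq:nataf}, we need weighted inequalities for $\nu$, and there are three obstacles. The weights grow in the tails. They may oscillate at arbitrarily small scales. Finally, $\mu$ has no curvature lower bound, so the Buser--Ledoux method \cite{Led} used in \cite{BCR06,BCR07} does not apply to it. We treat these points in turn.

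\subsection{Weights that grow in the tails}

The proof below is an instance of the dual $L^2$ method; compare \cite{ABJ,BaK}. Its point is that a logarithmic Sobolev inequality can be applied to each coordinate of the dual vector field separately.

\begin{prop}\label{prop:tail}
Let $\nu$ satisfy \eqref{eq:R} and let $k\in[1,\infty)$. Let $G_i\ge1$ be smooth bounded functions on $\R$, and let $L\ge1$ be such that $\Ent_\nu(F^2)\le L\,\En_G(F)$ for all $F\in\R+C_c^\infty(\R^n)$. Let $g_i$ be positive functions such that, for all $i$ and all $X\in C_c^\infty(\R^n)$,
\begin{equation}\label{eq:form}
\int g_i(z_i)X^2d\nu\lesssim\int G_i(z_i)X^2d\nu+\frac1k\int\big(\omega_i(z_i)^2X^2+(\partial_iX)^2\big)d\nu .
\end{equation}
Put $\alpha=\max_i\log\int e^{\omega_i^2/4}d\nu_i$ and $L'=L(1+\alpha+\beta L)$. Then for every bounded $F\in W^{1,1}_{\rm loc}$ and every set $B$ with $\nu(B)\le2^{-k}$,
\begin{equation}\label{eq:small}
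k\int_B\Big(F-\int F\,d\nu\Big)^2d\nu\lesssim L'\,\En_g(F).
\end{equation}
\end{prop}

\begin{proof}
Norms and inner products of functions are those of $L^2(\nu)$. For $u\in C_c^\infty(\R^n)$, set
\[
X_i=\frac{\partial_iu}{G_i(z_i)},\qquad \Lop u=-\operatorname{div}X+\langle\nabla V,X\rangle .
\]
Then $\langle u,\Lop u\rangle=\En_G(u)=\sum_i\int G_iX_i^2d\nu$. The metric $\sum_iG_i\,dz_i^2$ is complete, so $\Lop$ is essentially self-adjoint \cite[Section 3.2]{BGL}. Two integrations by parts give
\[
\|\Lop u\|^2=\sum_{i,j}\int\partial_jX_i\,\partial_iX_j\,d\nu+\int\langle\Hess V\,X,X\rangle\,d\nu .
\]
For $j\ne i$ we have $\partial_jX_i\,\partial_iX_j=G_i(\partial_jX_i)^2/G_j\ge(\partial_jX_i)^2/G_j$. Hence
\[
Q:=\sum_i\int\Big((\partial_iX_i)^2+\sum_{j\ne i}\frac{(\partial_jX_i)^2}{G_j}\Big)d\nu\le\|\Lop u\|^2+\beta\,\En_G(u).
\]
Since $\sum_i\En_G(X_i)\le Q$, inequality \eqref{eq:entropy} with $\varphi=\omega_i^2/4$ yields
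\[
\sum_i\int\omega_i^2X_i^2d\nu\le4LQ+4\alpha\,\En_G(u).
\]
Let $\tau=k/L$. By \eqref{eq:form} and the last two displays,
\[
\sum_i\int g_iX_i^2d\nu\lesssim\frac Lk\|\Lop u\|^2+(1+\alpha+\beta L)\En_G(u)\le\frac{L'}k\langle\Lop u,(\Lop+\tau)u\rangle .
\]
As $\langle F,\Lop u\rangle=\int\langle\nabla F,X\rangle d\nu$, the Cauchy--Schwarz inequality gives
\[
\langle F,\Lop u\rangle^2\lesssim\frac{L'}k\,\En_g(F)\,\langle\Lop u,(\Lop+\tau)u\rangle .
\]
This extends to the domain of the closure of $\Lop$. Choosing $u=(\Lop+\tau)^{-1}F$, we get
\[
N:=\langle F,\Lop u\rangle=\|\Lop u\|^2+\tau\En_G(u)\lesssim\frac{L'}k\En_g(F).
\]

Write $F-\int F\,d\nu=\Lop u+v$, where $v=\tau u-\int F\,d\nu$ is centered. We have $\|\Lop u\|^2\le N$ and $\En_G(v)\le\tau N$. Apply \eqref{eq:entropy} with $\varphi=k\log2\cdot\one_B$, then the logarithmic Sobolev inequality and the Poincar\'e inequality it implies:
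\[
k\int_Bv^2d\nu\lesssim\Ent_\nu(v^2)+\|v\|^2\lesssim L\,\En_G(v)\le kN .
\]
This proves \eqref{eq:small}.
\end{proof}

\subsection{Weights that oscillate}

In the next proposition there is no uniform pointwise bound on the weights, so the statement does not follow by comparison with the unweighted inequality. We observe the measure through a Gaussian noise, as in stochastic localization \cite{CE}. The weighted energy then controls only the small coordinates of the smoothed gradient. The large ones are handled by transporting the measure conditionally on their positions.

\begin{prop}\label{prop:rough}
Assume that $V$ is $C^\infty$, $0\le\Hess V\le\Id$ and $C_{LS}(\nu)\le\kappa$, with $\kappa\ge1$. Let $G_i\ge1$ be bounded functions such that $[G_i]_i\lesssim1$. Then
\[
\Ent_\nu(F^2)\lesssim\kappa^{13/4}\,\En_G(F),\qquad F\in\R+C_c^\infty(\R^n).
\]
\end{prop}

\begin{proof}
We may assume that $\nu$ is centered. Replacing $F$ by $(F^2+\varepsilon)^{1/2}$ and normalizing, we may also assume that $F^2=e^\varphi$ with $\varphi\in\R+C_c^\infty$, and that $\rho=e^\varphi\nu$ is a probability density. Put $D=\En_G(F)$ and $M=K_0\sqrt\kappa$, where the universal constant $K_0\ge1$ is fixed in Step 3. Until then, implicit constants do not depend on $K_0$. Throughout, $0<t\le t_0:=1/M$.

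Let $Z$ have law $\rho$, and let $Y=Z+\sqrt t\,W$ with $W$ an independent standard Gaussian vector. Let $\rho_t$ and $\nu_t=e^{-V_t}$ be the convolutions of $\rho$ and $\nu$ with $\mathcal N(0,t\,\Id)$. By Pr\'ekopa's theorem and the stability of log-convexity under integration,
\[
0\le\Hess V_t\le\Id,\qquad\Hess\log\rho_t\ge-\Id/t .
\]
Moreover $C_{LS}(\nu_t)\le\kappa+t\le2\kappa$. Writing $\KL$ for the relative entropy, define
\begin{gather*}
a=\nabla\log(\rho_t/\nu_t),\qquad I(t)=\E|a(Y)|^2,\qquad\Gamma(t)=\sum_i\E|\nabla a_i(Y)|^2,\\
H(t)=\KL(\rho|\nu)-\KL(\rho_t|\nu_t).
\end{gather*}
Along the heat flow one has $H'=I/2$ and $I'=-\Gamma-2\E\langle\Hess V_t\,a,a\rangle$; see \cite[Lemmas 1 and 2]{Wib}. The integrations by parts are legitimate here, because $a$ and its derivatives are bounded for $t>0$ and $\rho_t$ has Gaussian tails. Therefore
\begin{equation}\label{eq:flow}
H(t)=\frac12\int_0^tI(s)\,ds,\qquad\Gamma\le-I'.
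\end{equation}
Finally, introduce the thresholds $\Lambda_i(y)=M\omega_i(y_i)/\sqrt t$ and the truncated information
\[
I_0(t)=\sum_i\E\big[a_i^2\,\one_{|a_i|\le2\Lambda_i}\big].
\]
Under an expectation, functions of $y$ are evaluated at $Y$.

\medskip\noindent\textit{Step 1: the small coordinates.} We claim that
\begin{equation}\label{eq:step1}
I_0(t)\lesssim\frac{M^2D}{\sqrt t}+\frac{H(t)}{M^2t}.
\end{equation}
Fix $y$ and let $\Psi(z)=V(z)+|z-y|^2/(2t)$, so that $\Id/t\le\Hess\Psi\le2\,\Id/t$. Let $\nu^y$ and $\rho^y$ be the probability densities proportional to $e^{-\Psi}$ and $e^{\varphi-\Psi}$, and let $\eta(y)=\KL(\rho^y|\nu^y)$. The law of $Z$ given $Y=y$ is $\rho^y$, and the chain rule gives $\E\,\eta(Y)=H(t)$. Talagrand's inequality for $\nu^y$ reads $W_2^2(\rho^y,\nu^y)\le2t\eta(y)$ \cite{OV}.

Set $b=\int\nabla\varphi\,d\rho^y=\int\nabla\Psi\,d\rho^y$. We have $\int\nabla\Psi\,d\nu^y=0$ and $a(y)=t^{-1}\int z\,d(\rho^y-\nu^y)$. Hence
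\[
r:=b-a=\int\nabla V\,d(\rho^y-\nu^y),\qquad |r|^2\le2t\eta .
\]
Next let
\[
p_i=\max\Big(|b_i|,\ \int|\partial_i\Psi|\,d\rho^y-\sqrt{2/t}\Big).
\]
Note that $\int(\partial_i\Psi)^2d\nu^y=\int\partial_{ii}\Psi\,d\nu^y\le2/t$. Thus, for an optimal coupling $(Z',Z'')$ of $\rho^y$ and $\nu^y$, the number $p_i$ is at most the $L^2$ norm of $\partial_i\Psi(Z')-\partial_i\Psi(Z'')$. It follows that $\sum_ip_i^2\le8\eta/t$.

Fix $i$, and put $\ell=1/\omega_i(y_i)\le1$ and $\tilde G(s)=G_i(s)/(1+|s-y_i|)$. Since $1/\omega_i(s)\le\ell(1+|s-y_i|)$, inequality \eqref{eq:cover} shows that $\int_J\tilde G\lesssim\ell$ for every interval $J$ of length $\ell$. Subtract from $\tilde G$ its average on each cell of the grid $\ell\mathbb Z$ and integrate. This produces a Lipschitz function $\sigma$ with $|\sigma|\lesssim\ell$ and $\sigma'\ge\tilde G-K$. With $N=\int|\partial_i\varphi|\,d\rho^y$, an integration by parts gives
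\[
\int\tilde G(z_i)\,d\rho^y\le K+\int\sigma(z_i)(\partial_i\Psi-\partial_i\varphi)\,d\rho^y\lesssim t^{-1/2}+\ell p_i+\ell N .
\]
Let $d_i(y)=\int(\partial_i\varphi)^2/\tilde G(z_i)\,d\rho^y$. By the Cauchy--Schwarz inequality,
\[
\frac{N^2}{t^{-1/2}+\ell p_i+\ell N}\lesssim d_i .
\]
The left-hand side increases with $N$, and $|b_i|\le\min(N,p_i)$. Hence $b_i^2\lesssim d_i(t^{-1/2}+\ell p_i)$.

If $p_i\le M\Lambda_i$, this gives $b_i^2\lesssim M^2d_i/\sqrt t$. Otherwise $\Lambda_i^2\le p_i^2/M^2$. In both cases
\[
a_i^2\one_{|a_i|\le2\Lambda_i}\lesssim\min(b_i^2,\Lambda_i^2)+r_i^2\lesssim\frac{M^2d_i}{\sqrt t}+\frac{p_i^2}{M^2}+r_i^2 .
\]
Since $W$ is independent of $Z$, we have $\sum_i\E\,d_i(Y)=4D(1+\sqrt t\,\E|W_1|)\le8D$. Summing over $i$, taking expectations and using $t^2\le M^{-2}$, we obtain \eqref{eq:step1}.

\medskip\noindent\textit{Step 2: the large coordinates.} We claim that
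\begin{equation}\label{eq:step2}
I\lesssim\kappa I_0+\frac{\kappa\,t\,\Gamma}{M^2}+\frac{\sqrt\kappa}{M}\,I .
\end{equation}
Let $\vartheta$ be equal to $0$ on $[0,1]$, to $\pi/2$ on $[2,\infty)$, and affine in between. Put $\vartheta_i=\vartheta(|a_i|/\Lambda_i)$. Given $Y$, let $U_1,\dots,U_n$ be independent Bernoulli variables with parameters $\sin^2\vartheta_i(Y)$. Almost surely, $U_i=1$ implies $|a_i|>\Lambda_i$, and $U_i=0$ implies $|a_i|\le2\Lambda_i$. In particular
\begin{equation}\label{eq:count}
\sum_i\E U_i\le\sum_i\mathbb P(|a_i|>\Lambda_i)\le\frac{tI}{M^2}.
\end{equation}
Almost everywhere $|\nabla\vartheta_i|\lesssim(\sqrt t\,|\nabla a_i|/M+1)\one_{|a_i|>\Lambda_i}$, so that
\begin{equation}\label{eq:Xi}
\Xi:=\sum_i\E|\nabla\vartheta_i|^2\lesssim\frac{t(\Gamma+I)}{M^2}.
\end{equation}

Let $\rho_{t,u}$ be the law of $Y$ given $U=u$. Then $\nabla\log(\rho_{t,U}/\nu_t)(Y)=a+\xi$, where
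\[
\xi=2\sum_{i:\,U_i=1}\cot\vartheta_i\,\nabla\vartheta_i-2\sum_{i:\,U_i=0}\tan\vartheta_i\,\nabla\vartheta_i .
\]
Given $Y$, the contributions of the different indices are independent and centered, whence $\E|\xi|^2=4\Xi$.

Let $S$ be the image of $Y$ under the Brenier map from $\rho_{t,U}$ to $\nu_t$. Then $S$ has law $\nu_t$ and is \emph{independent of} $U$. Since $0\le\Hess V_t\le\Id$,
\[
V_t(Y)-V_t(S)\le\langle\nabla V_t(Y),Y-S\rangle-\tfrac12|\nabla V_t(Y)-\nabla V_t(S)|^2 .
\]
Conditionally on $U$, we add this to \eqref{eq:tangent} to bound $\KL(\rho_{t,U}|\nu_t)$ from above. The Otto--Villani theorem \cite{OV} bounds it from below by $W_2^2(\rho_{t,U},\nu_t)/(4\kappa)$. Averaging over $U$ gives
\begin{equation}\label{eq:Delta}
\Delta:=\frac{\E|Y-S|^2}{4\kappa}+\frac12\E|\nabla V_t(Y)-\nabla V_t(S)|^2\le\E\langle a+\xi,Y-S\rangle .
\end{equation}

On the right-hand side, $\xi$ and the coordinates $a_i$ with $U_i=0$ contribute at most $K\sqrt{\kappa\Delta(I_0+\Xi)}$. If $U_i=1$, then Lemma \ref{lem:omega} and $t\le\kappa^{-1/2}$ give
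\[
|Y_i|\lesssim\kappa^{3/4}\omega_i(Y_i)\le\kappa^{3/4}\sqrt t\,|a_i|/M\le\sqrt\kappa\,|a_i|/M .
\]
By independence and \eqref{eq:count}, we also have $\sum_i\E[U_iS_i^2]\le2\kappa tI/M^2$. Together these bounds show that
\[
\sum_i\E\big[U_i|a_i|(|Y_i|+|S_i|)\big]\lesssim\sqrt\kappa\,I/M .
\]
Thus \eqref{eq:Delta} implies
\begin{equation}\label{eq:Delta2}
\Delta\lesssim\kappa(I_0+\Xi)+\sqrt\kappa\,I/M .
\end{equation}

We now write $a_i=\partial_iV_t+\partial_i\log\rho_t$. Since $\E(\partial_iV_t(S))^2=\E\,\partial_{ii}V_t(S)\le1$, independence gives
\[
\sum_i\E\big[U_i(\partial_iV_t(Y))^2\big]\le4\Delta+2\sum_i\E U_i .
\]
For the other term put $w=\sin\vartheta_i$. An integration by parts and $\partial_{ii}\log\rho_t\ge-1/t$ give
\[
\E\big[w^2(\partial_i\log\rho_t)^2\big]\le-2\E\big[w\,\partial_iw\,\partial_i\log\rho_t\big]+\E w^2/t .
\]
By Young's inequality, $\E[U_i(\partial_i\log\rho_t)^2]\le4\E|\nabla\vartheta_i|^2+2\E U_i/t$. Altogether,
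\[
I\le I_0+\sum_i\E[U_ia_i^2]\lesssim I_0+\Delta+\Xi+I/M^2 .
\]
Inserting \eqref{eq:Xi} and \eqref{eq:Delta2}, and recalling that $M\ge\sqrt\kappa$, we obtain \eqref{eq:step2}.

\medskip\noindent\textit{Step 3: integration over the scales.} By \eqref{eq:step1} and \eqref{eq:step2},
\begin{equation}\label{eq:all}
I(t)\le\frac{KK_0^2\kappa^2D}{\sqrt t}+\frac K{K_0}\Big(I(t)+t\Gamma(t)+\frac{H(t)}t\Big),\qquad0<t\le t_0 .
\end{equation}
The identity $a=b-r$ shows that $I$ is bounded on $(0,t_0]$, so $\mathcal J=\int_0^{t_0}t^{-1/4}I(t)\,dt$ is finite. From \eqref{eq:flow}, an integration by parts and Fubini's theorem, we get
\[
\int_0^{t_0}t^{3/4}\Gamma(t)\,dt\le\tfrac34\mathcal J,\qquad\int_0^{t_0}t^{-5/4}H(t)\,dt\le2\mathcal J .
\]
Multiply \eqref{eq:all} by $t^{-1/4}$, integrate, and fix $K_0$ large enough to absorb the last term. This gives $\mathcal J\lesssim\kappa^2t_0^{1/4}D$. Since $I$ is non-increasing, $I(t_0)\le t_0^{-3/4}\mathcal J\lesssim\kappa^{9/4}D$. The logarithmic Sobolev inequality for $\nu_{t_0}$ finally yields
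\[
\Ent_\nu(F^2)=H(t_0)+\KL(\rho_{t_0}|\nu_{t_0})\le\tfrac12\mathcal J+\kappa I(t_0)\lesssim\kappa^{13/4}D .\qedhere
\]
\end{proof}

\subsection{From $L^2$ to $L^1$}

In place of a semigroup we use a noisy observation of each coordinate. Let $Z$ have law $\nu$. For each $i$, let $(\chi_{i,j})_j$ be a locally finite partition of unity on $\R$ by non-negative $C^1$ functions. Given $Z$, draw independent labels $A_1,\dots,A_n$ with $\mathbb P(A_i=j\,|\,Z)=\chi_{i,j}(Z_i)$. The \emph{information} of the $i$-th label is the function $\sum_j(\chi_{i,j}')^2/\chi_{i,j}$, the sum running over the non-zero $\chi_{i,j}$. The next lemma is related to the known contraction properties of a Gaussian observation under a Poincar\'e inequality \cite{CCSW}.

\begin{lemma}\label{lem:labels}
Assume that the information of the $i$-th label is at most $Kg_i$. Assume also that $\int_B(v-\int v\,d\nu)^2d\nu\le C\,\En_g(v)$ for all bounded $C^1$ functions $v$ and all $B$ with $\nu(B)\le2^{-k}$, where $k\ge1$. Then every bounded $F$ with $\nu(F\ne0)\le2^{-k}$ satisfies
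\[
\int|F|\,d\nu\lesssim(1+C)\,\E\big|F(Z)-\E[F(Z)|A]\big| .
\]
\end{lemma}

\begin{proof}
Let $\nu(B)\le2^{-k}$. Put $\phi(A)=\mathbb P(Z\in B|A)$ and $v(z)=\E[\phi(A)|Z=z]$. Then
\[
\varepsilon(B):=\E\big(\one_B(Z)-\phi(A)\big)^2=\|\one_B-v\|_{L^2(\nu)}^2+\E\Var(\phi(A)|Z).
\]
We have $\partial_iv(z)=\E[\phi(A)\zeta_i|Z=z]$, where the variables $\zeta_i=(\chi_{i,A_i}'/\chi_{i,A_i})(z_i)$ are conditionally independent and centered, with variances at most $Kg_i(z_i)$. Bessel's inequality gives $|\nabla v|_g^2\lesssim\Var(\phi(A)|Z=z)$, so $\En_g(v)\lesssim\varepsilon(B)$. Since $\int v\,d\nu=\nu(B)$,
\[
\nu(B)^{1/2}\le\|\one_B-v\|_{L^2(\nu)}+\|(v-\nu(B))\one_B\|_{L^2(\nu)}+\nu(B)^{3/2}.
\]
Therefore $\nu(B)\lesssim(1+C)\varepsilon(B)$.

Let $Z'$ be a copy of $Z$ which is conditionally independent of it given $A$. Then $2\varepsilon(B)=\E|\one_B(Z)-\one_B(Z')|$. Taking $B=\{|F|>s\}$ and integrating over $s>0$, we get $\int|F|\,d\nu\lesssim(1+C)\E|F(Z)-F(Z')|$. The triangle inequality concludes the proof.
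\end{proof}

\subsection{Proof of the theorem and consequences}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\nu$ be the reference measure in the definition of regularity. It satisfies \eqref{eq:R} with $\beta=1$, and with $\beta=0$ in case (c). By Lemma \ref{lem:omega}, the constant $\alpha$ of Proposition \ref{prop:tail} is at most $K\log(2\kappa)$.

Take $q=1$ in case (a), $(q,k)=(2,1)$ in case (b), and $q=2$ in case (c). After a dilation we may assume that $C_q(\mu_i,k)\le1$ for all $i$. Let $f$ be as in \eqref{eq:Cq}, and put $F=f\circ T$ and $B=\{F\ne0\}$. Since $C_q(\mu_i,\cdot)$ is non-decreasing, we may replace $k$ by $\min(k,\log_2(1/\nu(B)))$. Then $k$ is finite and $\nu(B)\le2^{-k}$, and we have to bound $k\|F\|_{L^q(\nu)}^2$.

\smallskip\noindent\textit{Cases} (b) \textit{and} (c). Let $g_i=(T_i')^2$. Lemma \ref{lem:nataf} gives $[g_i]_i\lesssim1+\omega_i^2/k$. Let $G_i$ be provided by Lemma \ref{lem:split}, with $G_i=1$ in case (b). For $X\in C_c^\infty(\R^n)$, the function $w=Xe^{-V/2}$ satisfies
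\[
\int(\partial_iw)^2dz=\int\Big((\partial_iX)^2+\Big(\frac{\partial_{ii}V}2-\frac{(\partial_iV)^2}4\Big)X^2\Big)d\nu\le\int\big((\partial_iX)^2+X^2\big)d\nu .
\]
Applying Lemma \ref{lem:split} to $w$ on each line parallel to the $i$-th axis therefore proves \eqref{eq:form}.

In case (b) we take $L=2\kappa$, so that $L'\lesssim\kappa^2$. In case (c), Proposition \ref{prop:rough} allows $L=K\kappa^{13/4}$, so that $L'\lesssim\kappa^4$. Since $F$ vanishes outside $B$, we have $|\int F\,d\nu|\,\nu(B)^{1/2}\le\frac12\|F\|_{L^2(\nu)}$. By \eqref{eq:small} and \eqref{eq:nataf},
\[
k\int f^2d\mu\le4k\int_B\Big(F-\int F\,d\nu\Big)^2d\nu\lesssim L'\int|\nabla f|^2d\mu .
\]
The statements on $C_P$ and $C_{LS}$ follow from the comparisons of Section \ref{sec:prelim}.

\smallskip\noindent\textit{Case} (a). Now let $g_i=k+\omega_i^2$. Lemma \ref{lem:nataf} gives $k(T_i')^2\lesssim g_i$, so $F$ is locally Lipschitz and $\sqrt k\,|\nabla F|_g\lesssim|\nabla f|\circ T$. The weights $g_i/k$ satisfy \eqref{eq:form} with $G_i=1$. Hence, by Proposition \ref{prop:tail}, the second assumption of Lemma \ref{lem:labels} holds with $C\lesssim\kappa^2$.

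For the $i$-th label we use the partition of Lemma \ref{lem:windows} associated with $m=\sqrt{g_i}$, and we denote its constants by $m_{i,j}$. Its information is at most $Kg_i$. Given $A$, the density of $Z$ is proportional to $e^{-V}\prod_i\chi_{i,A_i}(z_i)$. Since $\Hess V\ge-\Id$, it satisfies \eqref{eq:L1} with $P=\diag(2m_{i,A_i}^2)$. On its support, $P\ge\diag(g_i(z_i))$. Consequently
\[
\E\big|F(Z)-\E[F(Z)|A]\big|\lesssim\int|\nabla F|_g\,d\nu\lesssim k^{-1/2}\int|\nabla f|\,d\mu .
\]
Lemma \ref{lem:labels} gives $\sqrt k\int|f|\,d\mu\lesssim\kappa^2\int|\nabla f|\,d\mu$, as required.
\end{proof}

As the theorem is uniform in $k$, it applies to every rate.

\begin{corollary}\label{cor:rates}
Let $\mu\in\Pn_n$ have a $\kappa$-regular copula and let $\Theta$ be a rate. Put $J(p)=p\,\Theta(\log_2(1/p))^{1/2}$.
\begin{enumerate}
\item[(a)] If $\mathcal I_{\mu_i}\ge J$ on $(0,1/2)$ for all $i$, then $\mathcal I_\mu\ge J/(K\kappa^2)$ on $(0,1/2)$.
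\item[(b)] If the copula is convex $\kappa$-regular, the constants in \eqref{eq:beckner} satisfy $C_\Theta(\mu)\le K\kappa^4\max_iC_\Theta(\mu_i)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), the assumption gives $C_1(\mu_i,k)\le\sup_{x\ge1}\min(k,x)/\Theta(x)=k/\Theta(k)$. Apply Theorem \ref{thm:main}(a) with $k=\log_2(1/p)$. For (b), multiply the inequality of Theorem \ref{thm:main}(c) by $\Theta(k)/k$ and take the supremum over $k$.
\end{proof}

For instance, let all the marginals have density proportional to $e^{-|x|^r}$ with $1\le r\le2$. Their isoperimetric profile is comparable to $J$ for $\Theta(x)=x^{2-2/r}$. Coordinate half-spaces then solve the isoperimetric problem for $\mu$ up to the factor $K\kappa^2$. For independent coordinates this is the result of \cite{BCR06}.

The next two examples show the role of the assumptions.

\begin{example}[Convexity cannot be dropped in Theorem \ref{thm:main}(c)]\label{ex:spiral}
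Identify $\R^2$ with $\mathbb C$ and let $\Phi(z)=z\exp(2\mathrm i\log(1+|z|^2))$. This diffeomorphism preserves the area and the modulus. Both $\Phi$ and $\Phi^{-1}$ are Lipschitz, and the second derivatives of $\Phi$ are $O(1/(1+|z|))$. Let $\nu=e^{-V}$ with
\[
V=(\operatorname{Re}\Phi)^2+3(\operatorname{Im}\Phi)^2+\text{constant}.
\]
Then $\Hess V$ is bounded, and $\nu$ is a Lipschitz image of a Gaussian measure. Its copula is thus $\kappa$-regular for some $\kappa$.

Let $\mu$ be the image of $\nu$ under $T$, where $T_1'(s)=\max(1,|s|^{-1/4})$ and $T_2(s)=s$. Both marginals of $\mu$ satisfy a logarithmic Sobolev inequality. This is clear for $\mu_2=\nu_2$. For $\mu_1$, after a change of variable, the Bobkov--G\"otze criterion \cite{BG} asks that
\[
\nu_1([s,\infty))\log\frac1{\nu_1([s,\infty))}\int_{s_0}^s\frac{T_1'(u)^2}{\nu_1(u)}\,du
\]
be bounded to the right of the median $s_0$, and similarly to the left. This holds with $T_1'$ replaced by $1$, and the replacement changes the integral by a bounded amount.

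Up to a constant, $V(0,s)=s^2(2+\cos(4\log(1+s^2)))$. For $s>1$, the derivative of this function is positive when $\sin(4\log(1+s^2))=0$ and negative when this sine equals $1$. Hence $\partial_2V(0,R)=0$ for arbitrarily large $R$. Since $|\partial_1V(0,R)|\lesssim R$, the oscillation of $V$ on $Q=[0,1/R]\times[R,R+1]$ stays bounded.

Fix a non-zero $\chi\in C_c^\infty((0,1))$ and define $f$ by $f\circ T(z)=\chi(Rz_1)\chi(z_2-R)$. As $(T_1')^2\ge\sqrt R$ on $Q$,
\[
\int|\nabla f|^2d\mu\lesssim R^{3/2}\int f^2d\mu,\qquad\text{whereas}\qquad\mu(f\ne0)\le\nu(Q)\lesssim e^{-R^2}.
\]
Thus $C_2(\mu,\infty)=\infty$, and $\mu$ satisfies no logarithmic Sobolev inequality.
\end{example}

\begin{example}[The factor has to depend on the copula]
For $\mu=\mathcal N(0,\Sigma)$ with unit variances and all correlations equal to $1/2$, one can take $\kappa=n+1$, while $C_P(\mu)=C_{LS}(\mu)=\kappa/2$. So the factors in Theorem \ref{thm:main} must grow at least linearly in $\kappa$. We do not claim that our exponents are optimal.

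For the Clayton copula with a fixed positive parameter and uniform marginals, the coordinates have a common positive covariance. The function $\sum_ix_i$ then shows that $C_P(\mu)$ grows at least linearly in $n$. No dimension-free tensorization holds for this family.
\end{example}

\section{Optimal isoperimetric inequalities for Gaussian copulas}\label{sec:gauss}

For Gaussian copulas, the condition number can be replaced by the largest eigenvalue in the isoperimetric inequalities. To achieve this, we observe each coordinate only with a small probability.

\begin{theorem}\label{thm:gauss}
Let $\mu\in\Pn_n$ have the Gaussian copula with positive definite correlation matrix $\Sigma$. Then for all $k\in[1,\infty]$,
\[
C_1(\mu,k)\le K\lambda_{\max}(\Sigma)\max_iC_1(\mu_i,k).
\]
For every $\Sigma$ and $k$, the factor $K\lambda_{\max}(\Sigma)$ cannot be replaced by a number smaller than $\lambda_{\max}(\Sigma)$.
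\end{theorem}

\begin{proof}
Write $\lambda=\lambda_{\max}(\Sigma)\ge1$ and take $\nu=\mathcal N(0,\Sigma)$. It satisfies \eqref{eq:R} with $\beta=0$. Moreover $\omega_i(s)^2=1+s^2$, $\alpha\lesssim1$ and $C_{LS}(\nu)=\lambda$. We make the same reductions as in the proof of Theorem \ref{thm:main}, and we use in every coordinate the weight
\[
g(s)=\frac{k+1+s^2}\lambda .
\]
Lemma \ref{lem:nataf} gives $k(T_i')^2\lesssim\lambda g$. Proposition \ref{prop:tail}, applied to the weights $\lambda g/k$ with $G_i=1$ and $L=2\lambda$, shows that the second assumption of Lemma \ref{lem:labels} holds with $C\lesssim1$.

Let $(\chi_j)$ and $(m_j)$ be given by Lemma \ref{lem:windows} for the $1$-Lipschitz function $m=\sqrt{2+g}$, and put $p=1-e^{-g}$. Given $Z$, the label $A_i$ is a blank symbol with probability $e^{-g(Z_i)}$, and equals $j$ with probability $p(Z_i)\chi_j(Z_i)$. Since $g\le pm^2\le3g$ and $(g')^2/g\le4/\lambda\le2g$, its information is
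\[
\frac{(g')^2}{e^g-1}+p\sum_j\frac{(\chi_j')^2}{\chi_j}\lesssim g .
\]

The function $e^{-g}$ is log-concave, and $(\log p)''\le g''/(e^g-1)\le g''/g\le1$. Hence the law of $Z$ given $A$ satisfies \eqref{eq:L1} with $P=\Sigma^{-1}+\diag(c_i)$. Here $c_i=0$ if $A_i$ is blank, and $c_i=2m_{A_i}^2\ge m(Z_i)^2$ otherwise. If $x,y\in\R^n$ and $y$ vanishes on the blank coordinates, then
\[
\langle P^{-1}x,x\rangle=\sup_\theta\big(2\langle x,\theta\rangle-\langle P\theta,\theta\rangle\big)\le\langle\Sigma(x-y),x-y\rangle+\sum_{i:\,c_i>0}\frac{y_i^2}{c_i}.
\]
Take $x=\nabla F(Z)$, and $y_i=x_i/p(Z_i)$ on the coordinates which are not blank. Given $Z$, the variables $x_i-y_i$ are independent and centered. Since $\Sigma_{ii}=1$,
\[
\E\big[\langle P^{-1}x,x\rangle\,\big|\,Z\big]\le\sum_ix_i^2\Big(\frac{1-p}p+\frac1{pm^2}\Big)(Z_i)\le2|\nabla F|_g^2(Z).
\]
By Lemma \ref{lem:labels}, inequality \eqref{eq:L1} and Jensen's inequality,
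\[
\int|f|\,d\mu\lesssim\int|\nabla F|_g\,d\nu\lesssim\sqrt{\lambda/k}\int|\nabla f|\,d\mu .
\]
This is the claimed bound.

For the last assertion take $\mu=\mathcal N(0,\Sigma)$. Its projection on a top eigenvector is $\mathcal N(0,\lambda)$, so $C_1(\mu,k)\ge\lambda\,C_1(\mathcal N(0,1),k)$.
\end{proof}

Accordingly, for a Gaussian copula, $\kappa^2$ can be replaced by $\lambda_{\max}(\Sigma)^{1/2}$ in Corollary \ref{cor:rates}(a). As an illustration, recall that a log-concave measure on the line satisfies $h^{-2}\lesssim\Var$. If all the marginals are log-concave, we thus obtain
\[
h(\mu)^{-2}\le K\lambda_{\max}(\Sigma)\max_i\Var(\mu_i).
\]
The measure $\mu$ itself need not be log-concave, as shown in \cite[Section 5]{Her}. Up to the universal constant, this strengthens \cite[Proposition 5.2]{Her} to an isoperimetric inequality and removes the assumption of uniform convexity.

\section{Application to Global Sensitivity Analysis}\label{sec:gsa}

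Consider a model $f(X)$ whose inputs form independent blocks, and fix a block $I$. Its total Sobol index is
\[
S_I^{\rm tot}=\frac{\E\Var(f(X)\,|\,X_{I^c})}{\Var f(X)}.
\]
In \cite[Proposition 6.1]{Her}, this index is bounded by means of a weighted Poincar\'e inequality for the whole block. In the examples given there, the weight is dictated by the reference measure. For independent inputs, on the other hand, the one-dimensional weights can be chosen freely and adapted to the model \cite{HJR}. Theorem \ref{thm:main} gives the same freedom inside a dependent block.

For a positive continuous weight $w_i$ on the interval carrying the law $\mu_i$ of $X_i$, let $C_P(\mu_i,w_i)$ be the best constant $C$ in $\Var_{\mu_i}(u)\le C\int w_i(u')^2d\mu_i$.

\begin{prop}
Assume that the law of $X_I$ belongs to $\Pn_{|I|}$ and has a $\kappa$-regular copula. Let $w_i$, $i\in I$, be weights with $C_P(\mu_i,w_i)<\infty$. If $f$ is locally Lipschitz and $0<\Var f(X)<\infty$, then
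\[
S_I^{\rm tot}\le\frac{K\kappa^2}{\Var f(X)}\sum_{i\in I}C_P(\mu_i,w_i)\,\E\big[w_i(X_i)\,\partial_if(X)^2\big].
\]
\end{prop}

\begin{proof}
Let $R_i$ be a primitive of $(C_P(\mu_i,w_i)w_i)^{-1/2}$. The vector $(R_i(X_i))_{i\in I}$ has the same copula as $X_I$, and its marginals have Poincar\'e constant $1$. Apply Theorem \ref{thm:main}(b) to its law with $X_{I^c}$ fixed, return to the original variables, and integrate over $X_{I^c}$. Unbounded functions are handled by truncation.
\end{proof}

For fixed $\kappa$, the factor in front of the sum does not depend on the size of the block. We have not optimized $K$, so the bound is not meant to compete numerically with those of \cite{Her} on blocks of two variables.

\appendix
\section{One-dimensional estimates}

In the first three lemmas we fix a marginal of a measure satisfying \eqref{eq:R} and drop the index. Thus $\nu=e^{-\psi}$ is a density on $\R$ and $\psi(s)-s^2/2$ is concave.

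\begin{lemma}\label{lem:omega}
We have $\nu\le(2\pi)^{-1/2}$, the function $\omega$ is $1$-Lipschitz, and
\begin{equation}\label{eq:flat}
|\psi(u)-\psi(s)|\le6\qquad\text{whenever }|u-s|\le2/\omega(s).
\end{equation}
If $C_{LS}(\nu)\le\kappa$ with $\kappa\ge1$, then $\log\int e^{\omega^2/4}d\nu\lesssim\log(2\kappa)$. If moreover $\nu$ is centered, then $|s|\lesssim\kappa^{3/4}\omega(s)$ for all $s$.
\end{lemma}

\begin{proof}
The function $\psi$ is locally Lipschitz. At a point of differentiability,
\[
\psi(s+x)\le\psi(s)+\psi'(s)x+x^2/2,\qquad x\in\R .
\]
Integrating $e^{-\psi(s+x)}$ over $x$ gives $\sqrt{2\pi}\,\nu(s)\le1$. Taking $x=-\psi'(s)$ gives $|\psi'|\le\omega$, so $|\omega'|=|\psi'|/\omega\le1$. In the range of \eqref{eq:flat} we then have $|\psi'|\le3\omega(s)$, which proves that estimate.

If $C_{LS}(\nu)\le\kappa$, the variance of $\nu$ is at most $\kappa$. By the Cauchy--Schwarz inequality,
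\[
\int e^{\omega^2/4}d\nu=e^{1/4}(\sup\nu)^{1/2}\int\sqrt{\nu(s)}\,ds\lesssim\sqrt\kappa .
\]
Chebyshev's inequality gives $\sup\nu\ge\kappa^{-1/2}/K$. If $\nu$ is centered and $s\ge0$, then \eqref{eq:flat} and Herbst's argument yield
\[
\kappa^{-1/2}e^{-\omega(s)^2}\lesssim\nu(s)/\omega(s)\lesssim\nu([s,\infty))\le e^{-s^2/(2\kappa)} .
\]
Hence $s^2\lesssim\kappa(\omega(s)^2+\log(2\kappa))\lesssim\kappa^{3/2}\omega(s)^2$. The case $s\le0$ is symmetric.
\end{proof}

On $[s-2,s+2]$ the function $\omega$ lies between $\omega(s)/3$ and $3\omega(s)$. Covering an interval by pieces of radius $1/(3\omega(s))$, we see that for $g\ge0$,
\begin{equation}\label{eq:cover}
[g]\lesssim1\quad\Longrightarrow\quad\int_Jg\lesssim|J|+\frac1{\omega(s)}\quad\text{for all $s$ and all intervals }J\subset[s-2,s+2].
\end{equation}

The next lemma is a local form of the necessary conditions of Muckenhoupt \cite{Muc} and of Bobkov and G\"otze \cite{BG}.

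\begin{lemma}\label{lem:nataf}
Let $T$ be the increasing map sending $\nu$ to $\mu\in\Pn_1$, let $g=(T')^2$ and let $k\in[1,\infty)$. If $C_1(\mu,k)\le1$, then $g\lesssim1+\omega^2/k$ almost everywhere. If $C_2(\mu,k)\le1$, then $[g]\lesssim1+\omega^2/k$.
\end{lemma}

\begin{proof}
Fix $s$, and let $[u,v]$ be an interval within distance $1/\omega(s)$ of $s$ which lies on one side of the median of $\nu$, say the right side. Let $f$ be a non-decreasing Lipschitz function equal to $0$ up to $T(u)$ and to $1$ from $T(v)$ on. Put
\[
p=\nu([u,\infty))\le1/2,\qquad p_0=e^{-6}\nu(s)/\omega(s)\le e^{-\omega(s)^2/2}.
\]
By \eqref{eq:flat}, $p_0\le\nu([v,\infty))\le p\lesssim\nu([v,\infty))$. The function $x\min(k,\log_2(1/x))$ is non-decreasing on $(0,1/2]$ up to a factor $2$. Therefore $C_q(\mu,k)\le1$ implies
\begin{equation}\label{eq:test}
\min(k,\omega(s)^2)\,p_0^{2/q}\lesssim\min\big(k,\log_2(1/p)\big)\,p^{2/q}\lesssim\|f'\|_{L^q(\mu)}^2 .
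\end{equation}

If $q=1$, take $f$ affine on $[T(u),T(v)]$. Then $\|f'\|_{L^1(\mu)}\lesssim\nu(s)(v-u)/(T(v)-T(u))$. By \eqref{eq:test}, the square of the difference quotient of $T$ is at most $K(1+\omega(s)^2/k)$.

If $q=2$, let $g_N=\min(g,N)$ and define $f$ by $(f\circ T)'=g_N/\int_u^vg_N$ on $[u,v]$. This function is Lipschitz, and $\|f'\|_{L^2(\mu)}^2\lesssim\nu(s)/\int_u^vg_N$. By \eqref{eq:test}, $\omega(s)\int_u^vg_N\lesssim1+\omega(s)^2/k$. Let $N\to\infty$, and split the interval defining $[g](s)$ at the median if necessary.
\end{proof}

\begin{lemma}\label{lem:split}
Let $k\in[1,\infty)$ and let $g\ge0$ satisfy $[g]\lesssim1+\omega^2/k$. There is a smooth bounded function $G\ge1$ with $[G]\lesssim1$ such that
\[
\int gw^2\lesssim\int Gw^2+\frac1k\int\big(\omega^2w^2+(w')^2\big),\qquad w\in C_c^1(\R),
\]
the integrals being taken with respect to the Lebesgue measure. If $k=1$, one can take $G=1$.
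\end{lemma}

\begin{proof}
For every $s$,
\[
w(s)^2\le2\int_{|u-s|\le1/(2\omega(s))}\Big(\omega(s)w(u)^2+\frac{w'(u)^2}{\omega(s)}\Big)du .
\]
In this range, $\omega(s)$ and $\omega(u)$ differ by a factor at most $2$, and $|u-s|\le1/\omega(u)$. By Fubini's theorem, every $\tilde g\ge0$ with $[\tilde g]\lesssim\omega^2/k$ thus satisfies
\[
\int\tilde gw^2\lesssim\frac1k\int\big(\omega^2w^2+(w')^2\big).
\]
This settles the case $k=1$. In general, it applies to $\tilde g=g\one_{\omega^2>k}$.

The remainder $g_0=g\one_{\omega^2\le k}$ satisfies $[g_0]\lesssim1$. Let $\delta$ be a smooth even probability density supported in $[-1/k,1/k]$, and set $G=1+g_0*\delta$. By \eqref{eq:cover}, $G$ is bounded and $[G]\lesssim1$. For $|u-s|\le1/k$,
\[
w(s)^2\le2w(u)^2+\frac2k\int_{s-1}^{s+1}(w')^2 .
\]
Multiply by $g_0(s)\delta(u-s)$ and integrate in $s$ and $u$. Using \eqref{eq:cover} again, we obtain $\int g_0w^2\lesssim\int Gw^2+k^{-1}\int(w')^2$.
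\end{proof}

\begin{lemma}\label{lem:windows}
Let $m\colon\R\to[\sqrt2,\infty)$ be $1$-Lipschitz. There exist a locally finite $C^1$ partition of unity $(\chi_j)_{j\in\mathbb Z}$ and numbers $m_j\ge\sqrt2$ with the following properties: $\chi_j(s)e^{3m_j^2s^2/2}$ is log-concave, $m^2\le2m_j^2$ on the support of $\chi_j$, and $\sum_j(\chi_j')^2/\chi_j\lesssim m^2$.
\end{lemma}

\begin{proof}
Choose an increasing sequence $(s_j)_{j\in\mathbb Z}$ with $\int_{s_j}^{s_{j+1}}m=1/2$, and set $m_j=m(s_j)$. On the cell $[s_j,s_{j+1}]$, of length $\ell$, define
\[
\chi_j(s)=\cos^2\frac{\pi(s-s_j)}{2\ell},\qquad\chi_{j+1}(s)=\sin^2\frac{\pi(s-s_j)}{2\ell},
\]
and let the other functions vanish. Since $\ell\le1/(2\sqrt2)$, the values of $m$ on the cell differ by a factor at most $5/4$. Hence $2/5\le\ell m\le5/8$ there.

Inside the cell, the sum $\sum_j(\chi_j')^2/\chi_j$ equals $\pi^2/\ell^2$. Both $-\log\chi_j$ and $-\log\chi_{j+1}$ have second derivative at least $\pi^2/(2\ell^2)\ge3\max(m_j^2,m_{j+1}^2)$. As $\chi_j$ is $C^1$ at $s_j$, the three properties follow.
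\end{proof}

\end{document}
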